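# Auditing Automatic Classifiers: How Much Ground-Truth Prevents a False Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A study that measures a construct with an automatic detector can report a correlation of the wrong sign. Whitehill & Ramakrishnan (2019) computed the probability of this event for errors distributed uniformly on a sphere, and considered ensembles of detectors as a remedy. We determine how small the probability can be made when the errors are arbitrary and the investigator may obtain ground-truth labels for a batch of $k$ participants. Let $r$ be the magnitude of the true correlation, and let $q$ be the accuracy of the best linear combination of $m$ detectors. (1) We show that the minimax probability of a false correlation is
$$\left(1+\frac{(m+1)r^2}{1-q^2}\right)^{-\frac{k}{2(m+1)}+o(k)} .$$
This holds for every $m$ when only a lower bound on $r^2/(1-q^2)$ is known. It also holds when $q$ and $r$ are known, provided $m\ge3$ and $(m+1)r^2\le q^2$. (2) In the first setting, choosing labels sequentially can at most double the exponent. (3) For known $q\ge r$, we find the exact limit of the exponent as the ensemble grows. It increases only logarithmically in $1/(1-q^2)$, whereas a normal approximation predicts linear growth.

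## 1 Introduction

Let $\mathbf u,\mathbf v\in\mathbb R^n$ measure two constructs on $n$ participants, and suppose that $\mathbf u$ is replaced by the output $\hat{\mathbf u}$ of a detector. Whitehill & Ramakrishnan (2019) model $\hat{\mathbf u}$ as a uniform point on the sphere $\mathcal T^n$ of normalized vectors having correlation $q$ with $\mathbf u$. They derive the probability $h(n,q,r)$ that the Pearson correlations $\rho(\hat{\mathbf u},\mathbf v)$ and $\rho(\mathbf u,\mathbf v)$ differ in sign. They also suggest averaging over several detectors, but find that trained networks cover little of $\mathcal T^n$. They name uniformity as the limitation of their analysis.

Without an assumption on the errors, the same detector outputs can be compatible with both signs, however many participants there are. Some ground-truth must then be collected, for example by having human coders rate a subset of the videos. We call this an *audit*, and ask how small the best audit can make the probability of a false correlation.

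**Motivating example**: A scientist has nine stress detectors. Some linear combination of them has correlation $q=0.95$ with ground-truth, and stress has correlation $\pm0.3$ with test performance. If the combination were known, importance sampling of its errors would estimate the correlation with variance at most $(1-q^2)/k$. A normal approximation then suggests a false-correlation probability of about $e^{-0.46k}$. One might expect the cost of fitting ten coefficients to vanish as $k$ grows.

In fact, the best possible guarantee is about $e^{-0.116k}$, so four times as many labels are needed. The detectors may divide the participants into ten subgroups, with both the effect and the measurement error confined to one of them. The scientist does not know which one.

**Contributions**: (1) We construct ensembles on which every audit has a false-correlation probability above an explicit bound. (2) We construct an audit that attains the same exponent for every ensemble and every $n$. (3) We bound the benefit of sequential labeling. (4) We determine the limiting exponent for large ensembles of a given accuracy.

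## 2 Related Work

Range restrictions among three correlations (Leung & Lam, 1975) determine when a proxy can reverse a sign. Correcting proxies with a labeled subsample is the subject of regression estimation in surveys (Cassel et al., 1976) and of prediction-powered inference (Angelopoulos et al., 2023). Recent work treats its finite-sample cost (Mani et al., 2025) and the use of several predictors (Cowen-Breen et al., 2026; Brawand et al., 2026). These analyses concern squared error and normal approximations, which do not determine the error exponent.

Closest to our work are Degenne & Mathieu (2024, Theorems 10 and 11), who estimate a scalar mean with finite, unknown variance from $k$ independent observations. Their bounds show that the optimal probability of an error of $t$ standard deviations is $(1+t^2)^{-k/2+o(k)}$. This is the case $d=1$ of our formula $(1+dt^2)^{-k/(2d)+o(k)}$. Like them, we use the extremal two-point laws of Nishiyama (2020), and we discard explanations under which the sample has large Kullback–Leibler divergence, following Hoeffding (1965). For $d\ge2$ there are also unknown regression coefficients, and a sampling design must be chosen. We know of no earlier exact exponent in this case.

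Finally, agnostic active regression has label bounds up to constant or logarithmic factors (Chen & Price, 2019; Musco et al., 2022). Hiding the signal in one of $d$ blocks is a familiar device there; see the $\Omega(d\log(1/\delta))$ bound of Parulekar et al. (2021). Mixing leverage scores with target-specific sampling weights also has precedent (Dereziński et al., 2019). Our main new step is a matrix inequality showing that a suitable stratified mixture loses nothing in the exponent.

## 3 Modelling assumptions

**Notation**: The outcome $\mathbf v$ has mean $0$ and length $1$. The detector outputs $\hat{\mathbf u}^{(1)},\dots,\hat{\mathbf u}^{(m)}$ are fixed and nonconstant. Let $W$ be the span of these outputs and the all-ones vector $\mathbf 1$, and let $P$ be the orthogonal projection onto $W$. Logarithms are natural.

The ground-truth $\mathbf u$ is in raw units, since an investigator with few labels cannot normalize it. Write $b(\mathbf u)$ for its length after centering, and $s(\mathbf u)=\|\mathbf u-P\mathbf u\|$. The *accuracy* $q(\mathbf u)$ of the ensemble is the largest correlation of $\mathbf u$ with an element of $W$. Thus
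$$s(\mathbf u)=b(\mathbf u)\sqrt{1-q(\mathbf u)^2},\qquad \mathbf v^\top\mathbf u=b(\mathbf u)\rho(\mathbf u,\mathbf v).$$
For $q,r\in(0,1)$, put $t=r/\sqrt{1-q^2}$ and define
$$\mathcal U(q,r)=\{\mathbf u: q(\mathbf u)=q,\ |\rho(\mathbf u,\mathbf v)|\ge r\},$$
$$\overline{\mathcal U}(t)=\{\mathbf u\notin W: |\mathbf v^\top\mathbf u|\ge t\,s(\mathbf u)\}.$$
The first class describes known accuracy. The second contains the first and constrains only the ratio of signal to error.

**Audits**: An audit sees the detector outputs, $\mathbf v$, and the parameters of the class. It draws a random list of at most $k$ participants, observes their entries of $\mathbf u$, and reports a sign by any rule. Define
$$H_k(m,q,r)=\sup_{n,\ \text{detectors},\ \mathbf v}\ \ \inf_{\text{audits}}\ \ \sup_{\mathbf u\in\mathcal U(q,r)}\Pr[\text{reported sign}\ne\operatorname{sign}(\mathbf v^\top\mathbf u)].$$
Define $\overline H_k(m,t)$ in the same way using $\overline{\mathcal U}(t)$. Then $H_k\le\overline H_k$. Our results are expressed through
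$$I(d,t)=\frac{\log(1+dt^2)}{2d},\qquad \Lambda_k(d,t)=\frac{e^{-kI(d,t)}}{2\sqrt{(2k+3)(1+dt^2)}} .$$

## 4 A lower bound for every audit

**Proposition 1.** *For every $k\ge0$:*

1. *$\overline H_k(m,t)\ge\Lambda_k(m+1,t)$ for all $m\ge1$ and $t>0$.*
2. *If $m\ge3$ and $(m+1)r^2\le q^2$, then $H_k(m,q,r)\ge\Lambda_k(m+1,t)$.*
3. *Let $J$ be even with $4\le J\le m+1$, and let $a\le J/2$ be a positive integer. If $d=J/a$ satisfies $(d-1)r^2\le q^2$, then $H_k(m,q,r)\ge\Lambda_k(d,t)$.*

*Proof.* For parts 1 and 2, put $J=m+1$ and $a=1$. In part 1, fix any $q,r\in(0,1)$ with $r/\sqrt{1-q^2}=t$. In all cases let $d=J/a$.

*The ensemble.* Let $N$ be large. Divide the participants into $J$ blocks with sizes $n_j$ and signs $\sigma_j$, as follows.

- If $J$ is even, all blocks have size $N$ and half are positive.
- If $J$ is odd, there are $(J+1)/2$ positive blocks of size $(J-1)^2N$ and $(J-1)/2$ negative blocks of size $(J+1)^2N$.

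Let $\boldsymbol\xi_j$ be the indicator of block $j$ divided by $\sqrt{n_j}$. Since $\sum_j\sigma_j\sqrt{n_j}=0$, the unit vector $\mathbf v=J^{-1/2}\sum_j\sigma_j\boldsymbol\xi_j$ has mean $0$. Use $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{J-1}$ as detectors, with repetitions if needed. Then $W$ consists of the vectors that are constant on each block.

*The ground-truth.* Put $\omega=\sqrt{dt^2/(1+dt^2)}$. Choose $\mathbf w_j$ supported on block $j$ so that its $n_j$ entries there have mean $\omega$ and mean square $1$, and all but two equal $\pm1$. To do so, choose $n_j-2$ signs whose sum is within $1$ of $n_j\omega$. The other two entries can supply the difference while their squares sum to $2$. Permute the entries within each block uniformly and independently.

Independently draw a uniform sign $\zeta$ and a set $F$ of $a$ blocks. In parts 1 and 2, $F$ is one uniform block. In part 3, choose one of the two sign classes uniformly, and then choose $a$ of its blocks uniformly. Each block belongs to $F$ with probability $1/d$. Set
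$$\mathbf u_0=\zeta c\sum_{j\in F}\frac{\sigma_j\mathbf w_j}{\sqrt{n_j}},\qquad c=\sqrt{\frac{1-q^2+dr^2}{a}} .$$
Then $P\mathbf u_0=\zeta c\omega\sum_{j\in F}\sigma_j\boldsymbol\xi_j$, which gives
$$\|P\mathbf u_0\|^2=dr^2,\qquad s(\mathbf u_0)^2=1-q^2,\qquad \mathbf v^\top\mathbf u_0=\zeta r .$$
For part 1, take $\mathbf u=\mathbf u_0\in\overline{\mathcal U}(t)$.

In part 2, $b(P\mathbf u_0)^2\le dr^2\le q^2$. In part 3, $P\mathbf u_0$ is constant on a fraction $1/d$ of the participants and zero elsewhere, so $b(P\mathbf u_0)^2=(d-1)r^2\le q^2$. Since $\dim W\ge4$ in both parts, we can choose $\mathbf f_F\in W$, depending only on $F$, such that
$$\mathbf f_F\perp\mathbf 1,\ \mathbf v,\ P\mathbf u_0,\qquad \|\mathbf f_F\|^2=q^2-b(P\mathbf u_0)^2 .$$
The vector $\mathbf u=\mathbf u_0+\mathbf f_F$ has $b(\mathbf u)=1$, $q(\mathbf u)=q$ and $\rho(\mathbf u,\mathbf v)=\zeta r$.

*The error.* It suffices to bound the error averaged over this random $\mathbf u$. The audit's list is independent of $F$. Hence the number $\ell$ of distinct listed participants in the blocks of $F$ satisfies $\mathrm E\ell\le k/d$.

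Reveal $F$ after the list is chosen. Labels outside $F$ are then uninformative, and labels inside $F$ reveal $\ell$ entries of the vectors $\zeta\mathbf w_j$. As $N\to\infty$, their law approaches that of $\ell$ independent signs of mean $\zeta\omega$. The convergence is in total variation, uniformly over lists.

Put $p=\lceil\ell/2\rceil$, and reveal one more independent sign if $\ell$ is odd. When the $2p$ signs are evenly split, both values of $\zeta$ are equally likely. The error is therefore at least
$$\frac12\binom{2p}{p}\left(\frac{1-\omega^2}{4}\right)^p\ge\frac{(1-\omega^2)^p}{2\sqrt{4p+1}}\ge\frac{(1+dt^2)^{-(\ell+1)/2}}{2\sqrt{2k+3}} .$$
By Jensen's inequality, the average error is at least $\Lambda_k(d,t)-o(1)$. Let $N\to\infty$. ∎

**Example**: The construction also applies to a single detector when $q^2+r^2<1$. Take $J=4$, $a=2$ and signs $(+,+,-,-)$, and replace $q^2$ by $q^2+r^2$. For both choices of $F$ we can use
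$$\mathbf f_F=\tfrac q2(\boldsymbol\xi_1-\boldsymbol\xi_2+\boldsymbol\xi_3-\boldsymbol\xi_4).$$
This vector has correlation exactly $q$ with $\mathbf u$, so after normalization it lies on $\mathcal T^n$. Taking it as the only detector gives
$$H_k(1,q,r)\ge\Lambda_k(2,t_1),\qquad t_1=\frac{r}{\sqrt{1-q^2-r^2}}. \tag{1}$$

## 5 Probability of false correlations under the best audit

Real detectors do not divide the participants into neat blocks. The next proposition shows that no other ensemble has a worse exponent. It does not require $\mathbf 1\in W$ or $\mathbf v\perp\mathbf 1$. Propositions 2, 4 and 5 are proved in the appendix.

**Proposition 2.** *Fix an integer $d\ge1$, a number $t>0$, and $0<R<I(d,t)$. There is $k_0=k_0(d,t,R)$ such that the following holds for $k\ge k_0$. For every $n$, every subspace $W\subseteq\mathbb R^n$ of dimension at most $d$, and every unit vector $\mathbf v$, some estimate $\hat\theta$ based on one random batch of at most $k$ labels satisfies*
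$$\Pr\big[\,|\hat\theta-\mathbf v^\top\mathbf u|\ge t\,s(\mathbf u)\big]\le e^{-kR}\qquad\text{for every }\mathbf u\notin W .$$

The design gives participant $i$ a weight that mixes $v_i^2$ with the leverage $P_{ii}$, and stratifies participants by their rescaled outcomes and detector outputs.

Reporting the sign of $\hat\theta$ gives an audit for $\overline{\mathcal U}(t)$. Together with Proposition 1, this proves our main result.

**Proposition 3.** *For all $m\ge1$ and $t>0$,*
$$\lim_{k\to\infty}-\frac1k\log\overline H_k(m,t)=\frac{\log(1+(m+1)t^2)}{2(m+1)} .$$
*The same limit holds for $H_k(m,q,r)$ if $m\ge3$ and $(m+1)r^2\le q^2$.*

Thus the exponent $t^2/2$ suggested by the normal approximation is accurate only when $(m+1)t^2$ is small.

### 5.1 Choosing labels one at a time

A *sequential* audit may choose each participant after seeing the earlier labels.

**Proposition 4.** *If sequential audits are allowed in the definition of $\overline H_k(m,t)$, its value is still at least $\frac12e^{-2kI(m+1,t)}$.*

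### 5.2 Case Studies

We can now express the uniformity assumption as a number of labels. For $q^2+r^2<1$, the probability $h(n,q,r)$ is the measure of the cap $\{x_1\ge x_0\}$ on a unit $(n-3)$-sphere, where $x_0=qr/\sqrt{(1-q^2)(1-r^2)}$. The density of $x_1$ is proportional to $(1-x_1^2)^{(n-5)/2}$. Hence $h=e^{-nI_0+o(n)}$ with $I_0=-\frac12\log(1-x_0^2)$.

Suppose that we want to guarantee, in studies of any size, the level $h(n_0,q,r)$ that uniformity provides with $n_0$ participants. By (1) and Proposition 2, the number of labels needed with one detector satisfies
$$\frac{I_0}{I(2,t_1)}-o(1)\le\frac{k}{n_0}\le\frac{I_0}{I(2,t)}+o(1)\qquad(n_0\to\infty).$$
The parameters of Whitehill & Ramakrishnan's two case studies give the following asymptotic ratios.

| Study | $q$ | $r$ | $I_0$ | $I(2,t)$ | $I(2,t_1)$ | $k/n_0$ |
|---|---|---|---|---|---|---|
| Electrodermal activity | 0.57 | 0.497 | 0.086 | 0.137 | 0.192 | 0.44 to 0.63 |
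| Engagement | 0.50 | 0.37 | 0.027 | 0.078 | 0.092 | 0.29 to 0.35 |

## 6 Large ensembles with limited coverage of $\mathcal T^n$

If an ensemble covered $\mathcal T^n$ evenly, its average would be proportional to the centered ground-truth, and its accuracy would be $1$. When the detectors share errors, the accuracy may instead level off at some $q<1$. The next proposition determines what an audit can guarantee at that ceiling.

**Proposition 5.** *Let*
$$I_\infty=I\!\left(1+\frac{q^2}{r^2},\,t\right)=\frac{r^2}{2(q^2+r^2)}\log\frac{1+r^2}{1-q^2}.$$
*For every fixed $m$, $H_k(m,q,r)\le e^{-kI_\infty+o(k)}$. If $q\ge r$, then the lower and upper limits of $-\frac1k\log H_k(m,q,r)$ as $k\to\infty$ both tend to $I_\infty$ as $m\to\infty$.*

For fixed $q$ and $r\to0$,
$$I_\infty\sim\frac{r^2}{2}\cdot\frac1{q^2}\log\frac1{1-q^2}.$$
In the same limit, (1) and Proposition 2 show that a single detector of accuracy $q$ has exponent asymptotic to $\frac{r^2}{2}\cdot\frac1{1-q^2}$. Knowing which combination of detectors is accurate can therefore be worth an arbitrarily large factor in labels.

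## 7 Conclusions

When detector errors are arbitrary, protection against false correlations has to come from ground-truth labels. We found the best exponential rate at which they can provide it. In the worst case, additional detectors help by raising $q$ and hurt by raising the dimension $m+1$, and the second effect persists however many labels are collected.

**Limitation and future work**: The lower bounds use studies with $n\gg k$. The upper bounds are uniform in $n$ but asymptotic in $k$, and we make no claim of computational efficiency. For known $q$ and finite $m$ outside the range of Proposition 3, our bounds need not coincide. The sequential exponent is determined only within a factor of two.

## 8 Appendix

### 8.1 A separation lemma

Let
$$g(x)=\frac{x}{\log(1+x)}=\int_0^1(1+x)^y\,dy,\qquad g(0)=1 .$$
The integral shows that $g$ is concave and has positive derivative on $[0,\infty)$.

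We use two standard facts.

- **Method of types** (Cover & Thomas, 2006, §11.1). The empirical law of $\ell$ independent draws from a law $\pi$ on $M$ points takes at most $(\ell+1)^M$ values. It equals $\pi'$ with probability at most $e^{-\ell\,\mathrm{KL}(\pi'\|\pi)}$.
- **Matrix logarithm** (Bhatia, 1997, Chapter V). If $0\prec A\preceq A'$, then $\log A\preceq\log A'$. If $\Phi^\top\Phi$ is the identity, then $\log(\Phi^\top A\Phi)\succeq\Phi^\top(\log A)\Phi$.

**Lemma.** *Fix $D\in\mathbb N$ and $R,\varepsilon,\alpha,\beta>0$ with $g(x)\le\alpha+\beta x$ for all $x\ge0$. The following holds for all $k$ above a threshold depending only on these numbers.*

*Let $W\subseteq\mathbb R^n$ be a subspace, and let $C\neq0$ be positive semidefinite with $\operatorname{tr}C\le1$ and $\dim(W+\operatorname{range}C)\le D$. There is a random list of at most $k$ participants, and for each $\mathbf u\in\mathbb R^n$ a family of lists called typical for $\mathbf u$, such that:*

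*(a) For each $\mathbf u$, the list is typical with probability at least $1-e^{-kR}$.*

*(b) If $\mathbf u$ and $\mathbf u'$ agree on a list that is typical for both, then $\boldsymbol\Delta=\mathbf u-\mathbf u'$ and $\tau=s(\mathbf u)+s(\mathbf u')$ satisfy*
$$\boldsymbol\Delta^\top C\boldsymbol\Delta\le(2R+\varepsilon)\big(\alpha\tau^2+\beta\|P\boldsymbol\Delta\|^2\big).$$

*Proof.* The parameters $\gamma,\eta\in(0,1)$ will be chosen at the end.

**Step 1: The design.** Let $Q$ be the orthogonal projection onto $V=W+\operatorname{range}C$. Put $C_1=(1-\gamma)C+c_0Q$, where $c_0$ is chosen so that $\operatorname{tr}C_1=1$. Then $c_0\ge\gamma/D$.

The numbers $\mu_i=(C_1)_{ii}$ form a probability distribution. Every vector of $V$ vanishes where $\mu_i=0$, and we never sample those participants. Below, $\mathrm E$ denotes averaging over $i\sim\mu$.

For $\mathbf x\in\mathbb R^n$, write $\tilde x(i)=x_i/\sqrt{\mu_i}$. Then $\mathrm E\tilde x^2\le\|\mathbf x\|^2$, and $\mathrm E[\tilde z\tilde x]=\mathbf z^\top\mathbf x$ for $\mathbf z\in V$. Let $\boldsymbol\psi_i$ be the $i$th column of $Q$ divided by $\sqrt{\mu_i}$. Since $\mu_i\ge c_0Q_{ii}$,
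$$\|\boldsymbol\psi_i\|\le K:=\sqrt{D/\gamma},\qquad \tilde z(i)=\mathbf z^\top\boldsymbol\psi_i\quad(\mathbf z\in V).$$

Partition the ball of radius $K$ in $V$ into at most $M$ sets of diameter at most $\eta$. Here $M$ depends only on $D,\gamma,\eta$, and we take $M\ge2\eta^{-2}+2$. Group participants into *strata* according to the set containing $\boldsymbol\psi_i$.

From each nonempty stratum $c$, of mass $\mu_c$, make $k_c=\lceil(k-M)\mu_c\rceil$ independent draws with law $\mu(\cdot\mid c)$. For $k>M$ this uses at most $k$ draws. Write $\mathrm E_c$ for averaging under $\mu(\cdot\mid c)$.

**Step 2: Typical lists.** Given $\mathbf u$, put $\mathbf e=\mathbf u-P\mathbf u$ and $s=\|\mathbf e\|$. Split each stratum into *cells* by the value of $\tilde e/s$, read as $0$ if $s=0$. Use intervals of length at most $\eta$ partitioning $[-1/\eta,1/\eta]$, and one *overflow* cell for all other values. Each stratum has at most $M$ cells. By Markov's inequality, the union $O$ of the overflow cells has $\mu(O)\le\eta^2$.

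Let $\mathrm{KL}_c$ be the divergence of the empirical cell frequencies in stratum $c$ from the cell probabilities. Call a possible list typical for $\mathbf u$ if
$$\sum_ck_c\mathrm{KL}_c\le kR+M^2\log(k+1).$$
The method of types gives (a). Since $k_c\ge(k-M)\mu_c$, for large $k$ every typical list satisfies
$$\sum_c\mu_c\mathrm{KL}_c\le R+\eta. \tag{2}$$

**Step 3: Normalization.** Let $\mathbf u,\mathbf u'$ be as in (b). Primes denote objects built from $\mathbf u'$. If $\tau^2+\|P\boldsymbol\Delta\|^2=0$, then $\boldsymbol\Delta=0$ and we are done. Otherwise rescale both vectors so that
$$\tau^2+\|P\boldsymbol\Delta\|^2=1 .$$
Put $\lambda=s(\mathbf u)/\tau$, or $\lambda=1/2$ if $\tau=0$. Subtract $P\mathbf u-\lambda P\boldsymbol\Delta\in W$ from both vectors. Neither operation changes the cells or the agreement on the list.

Now $P\mathbf u=\lambda P\boldsymbol\Delta$ and $P\mathbf u'=-(1-\lambda)P\boldsymbol\Delta$. Hence $\|\mathbf u\|=\lambda$ and $\|\mathbf u'\|=1-\lambda$, so
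$$\|\mathbf u\|+\|\mathbf u'\|=1. \tag{3}$$
The function $\tilde u(i)=\tilde e(i)+(P\mathbf u)^\top\boldsymbol\psi_i$ therefore varies by at most $2\eta$ on each non-overflow cell. The same is true of $\tilde u'$ on its cells.

**Step 4: Overlap within a stratum.** Fix a stratum $c$, with draws $i_1,\dots,i_{k_c}$. Let $p_j$ be the conditional probability of the cell containing $i_j$, divided by the number of draws in that cell. Then
$$\sum_jp_j\le1,\qquad \mathrm{KL}_c=-\frac1{k_c}\sum_j\log(k_cp_j).$$
Define $B_c=\sum_j\sqrt{p_jp_j'}\in(0,1]$. The arithmetic–geometric mean inequality gives $B_c\ge e^{-(\mathrm{KL}_c+\mathrm{KL}_c')/2}$. Regard $B$ as a function of the participant, constant on strata. By (2),
$$\mathrm E\log B^2\ge-2R-2\eta. \tag{4}$$

Next remove the overflow. Put $a_j=\sqrt{p_jp_j'}$ if $i_j\notin O\cup O'$, and $a_j=0$ otherwise. Let $A_c=\sum_ja_j$, also regarded as a function $A$ of the participant. By Cauchy–Schwarz,
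$$0\le B_c-A_c\le\sqrt{\mu(O\mid c)}+\sqrt{\mu(O'\mid c)} .$$
Jensen's inequality gives $\mathrm E[B-A]\le2\eta$, and so
$$\mathrm E[B^2-A^2]\le4\eta. \tag{5}$$

On each cell $X$ of $\mathbf u$ in stratum $c$, define
$$L=\frac{\sum_{j:\,i_j\in X}a_j}{\mu(X\mid c)} .$$
Define $L'$ in the same way from the cells of $\mathbf u'$. Cauchy–Schwarz gives $\big(\sum_{i_j\in X}a_j\big)^2\le\mu(X\mid c)\sum_{i_j\in X}p_j'$, so $\mathrm E_cL^2\le1$. Also $\mathrm E_cL=A_c$. The same holds for $L'$. Therefore
$$\mathrm E_c(1-AL)^2\le1-A_c^2,\qquad \mathrm E_c(1-AL')^2\le1-A_c^2. \tag{6}$$
By Step 3, $\mathrm E_c[L\tilde u]$ is within $2\eta$ of $\sum_ja_j\tilde u(i_j)$, and likewise for $\mathbf u'$. These two sums are equal because the vectors agree on the list. Hence
$$\big|\mathrm E_c[L\tilde u-L'\tilde u']\big|\le4\eta. \tag{7}$$

**Step 5: A matrix inequality.** Define the positive definite operator $G=\mathrm E[B^2\boldsymbol\psi\boldsymbol\psi^\top]$ on $V$. Let $\mathbf z\in V$ be a unit vector. On each stratum, let $\bar z$ equal the value of $\tilde z$ at one fixed member. Then $|\bar z-\tilde z|\le\eta$ and $|\bar z|\le K$. Using (3) and (7), and then Cauchy–Schwarz with (3) and (6),
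$$
\begin{aligned}
|\mathbf z^\top\boldsymbol\Delta|
&\le\big|\mathrm E[\bar z(\tilde u-\tilde u')]\big|+\eta\\
&\le\big|\mathrm E[\bar z(1-AL)\tilde u]\big|+\big|\mathrm E[\bar z(1-AL')\tilde u']\big|+5K\eta\\
&\le\sqrt{\mathrm E[\bar z^2(1-A^2)]}+5K\eta .
\end{aligned}
$$
The expectation under the root is at most $K^2$. By (5), it is also at most
$$\mathrm E[\tilde z^2(1-B^2)]+2K\eta+4K^2\eta\le1-\mathbf z^\top G\mathbf z+6K^2\eta .$$
Squaring gives $(\mathbf z^\top\boldsymbol\Delta)^2\le1-\mathbf z^\top G\mathbf z+\eta_1$, where $\eta_1=41K^2\eta$. With $\boldsymbol\delta=Q\boldsymbol\Delta$, this says that on $V$,
$$G\preceq(1+\eta_1)\,\mathrm{Id}-\boldsymbol\delta\boldsymbol\delta^\top. \tag{8}$$

**Step 6: Taking logarithms.** We may assume $\boldsymbol\delta\ne0$, since $\boldsymbol\Delta^\top C\boldsymbol\Delta=\boldsymbol\delta^\top C\boldsymbol\delta$. Note that $\|\boldsymbol\delta\|\le1$ by (3).

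The operator $G$ is the compression to $V$ of the diagonal matrix with entries $B(i)^2$, where we set $B(i)=1$ if $\mu_i=0$. The compression inequality for the logarithm and (4) give
$$\operatorname{tr}(C_1\log G)\ge\sum_i\mu_i\log B(i)^2\ge-2R-2\eta .$$
Monotonicity of the logarithm and (8) give
$$\operatorname{tr}(C_1\log G)\le\log(1+\eta_1)+\frac{\boldsymbol\delta^\top C_1\boldsymbol\delta}{\|\boldsymbol\delta\|^2}\log\left(1-\frac{\|\boldsymbol\delta\|^2}{1+\eta_1}\right).$$
Combining the two,
$$\boldsymbol\delta^\top C_1\boldsymbol\delta\le(2R+2\eta+\eta_1)\,\varphi(\|\boldsymbol\delta\|^2),\qquad \varphi(x)=\frac{x}{-\log\big(1-x/(1+\eta_1)\big)} .$$
The function $\varphi$, extended continuously to $0$, is decreasing, and $\|\boldsymbol\delta\|\ge\|P\boldsymbol\Delta\|$. Since $1+\eta_1-\|P\boldsymbol\Delta\|^2=\tau^2+\eta_1$,
$$\varphi(\|\boldsymbol\delta\|^2)\le\varphi(\|P\boldsymbol\Delta\|^2)=(\tau^2+\eta_1)\,g\!\left(\frac{\|P\boldsymbol\Delta\|^2}{\tau^2+\eta_1}\right)\le\alpha\tau^2+\beta\|P\boldsymbol\Delta\|^2+\alpha\eta_1 .$$
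Finally, $C\preceq C_1/(1-\gamma)$ and $\alpha\tau^2+\beta\|P\boldsymbol\Delta\|^2\ge\min(\alpha,\beta)$. This proves (b) with the constant
$$\frac{2R+2\eta+\eta_1}{1-\gamma}\left(1+\frac{\alpha\eta_1}{\min(\alpha,\beta)}\right).$$
Choosing first $\gamma$ and then $\eta$ small makes it at most $2R+\varepsilon$. ∎

### 8.2 Proof of Proposition 2

Let $\alpha+\beta x$ be the tangent to $g$ at $x=dt^2$. It lies above $g$, and $\alpha\ge1$, $\beta>0$. Moreover,
$$Z:=\frac\alpha{t^2}+\beta d=\frac{g(dt^2)}{t^2}=\frac1{2I(d,t)}. \tag{9}$$
Choose $\varepsilon>0$ so that $\kappa=(2R+\varepsilon)Z<1$. Apply the Lemma with $D=d+1$ and
$$C=\frac1Z\left(\frac{\alpha}{t^2}\mathbf v\mathbf v^\top+\beta P\right),$$
whose trace is at most $1$.

Call a vector a *candidate* if it agrees with the observed labels and the list is typical for it. For any two candidates, (b) gives
$$\frac\alpha{t^2}(\mathbf v^\top\boldsymbol\Delta)^2+\beta\|P\boldsymbol\Delta\|^2\le\kappa\big(\alpha\tau^2+\beta\|P\boldsymbol\Delta\|^2\big).$$
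Thus $|\mathbf v^\top\boldsymbol\Delta|\le\sqrt\kappa\,t\tau$. In other words, the closed intervals $\mathbf v^\top\mathbf u'\pm\sqrt\kappa\,t\,s(\mathbf u')$, indexed by the candidates $\mathbf u'$, intersect pairwise. The supremum of their left endpoints lies in all of them. Let $\hat\theta$ be this supremum, or $0$ if there is no candidate.

By (a), the true $\mathbf u$ is a candidate with probability at least $1-e^{-kR}$. In that case $|\hat\theta-\mathbf v^\top\mathbf u|\le\sqrt\kappa\,t\,s(\mathbf u)<t\,s(\mathbf u)$. ∎

### 8.3 Proof of Proposition 4

Use the ensemble of Proposition 1 with $d=J=m+1$ blocks. Draw a uniform block $j$, a uniform sign $\zeta$, and a uniform subset $T$ of that block of size $\lceil n_jdt^2/(1+dt^2)\rceil$. Let $\mathbf u=\zeta\sigma_j\mathbf 1_T$ and $p=|T|/n_j$, so that $p<1$ for large $N$. Then $\mathbf v^\top\mathbf u$ has sign $\zeta$, and
$$\frac{(\mathbf v^\top\mathbf u)^2}{s(\mathbf u)^2}=\frac{p}{d(1-p)}\ge t^2 .$$
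Hence $\mathbf u\in\overline{\mathcal U}(t)$.

Fix the audit's random seed, and consider the list it would query if every answer were $0$. The number $\ell$ of its distinct members in block $j$ has mean at most $k/d$. As $N\to\infty$, this list misses $T$ with probability
$$\mathrm E(1+dt^2)^{-\ell}-o(1)\ge(1+dt^2)^{-k/d}-o(1),$$
uniformly over seeds. On that event the audit sees only zeros, independently of $\zeta$, and errs with probability $1/2$. ∎

### 8.4 Proof of Proposition 5

Put $d=1+q^2/r^2$ and fix $0<R<I_\infty$. Choose $\alpha,\beta,Z,\varepsilon$ and $\kappa<1$ as in Section 8.2; these choices do not require $d$ to be an integer. Apply the Lemma with $D=m+2$ and
$$C=\frac1Z\left[\left(\frac\alpha{t^2}+\frac{\beta q^2}{r^2}\right)\mathbf v\mathbf v^\top+\frac\beta n\mathbf 1\mathbf 1^\top\right].$$
By (9), $\operatorname{tr}C=1$.

Suppose that two candidates $\mathbf u,\mathbf u'\in\mathcal U(q,r)$ have correlations of opposite signs with $\mathbf v$. Rescale both so that $b(\mathbf u)+b(\mathbf u')=1$. Then $|\mathbf v^\top\boldsymbol\Delta|\ge r$ and $\tau^2=1-q^2=r^2/t^2$. The triangle inequality gives $b(P\boldsymbol\Delta)\le q$, so
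$$\|P\boldsymbol\Delta\|^2\le q^2+(\mathbf 1^\top\boldsymbol\Delta)^2/n .$$
It follows that $0<\alpha\tau^2+\beta\|P\boldsymbol\Delta\|^2\le Z\boldsymbol\Delta^\top C\boldsymbol\Delta$. Since $\kappa<1$, this contradicts (b).

All candidates in $\mathcal U(q,r)$ therefore have the same sign. Report that sign, or an arbitrary sign if there are none. By (a), the error probability is at most $e^{-kR}$. Letting $R\uparrow I_\infty$ proves the first claim.

Now let $q\ge r$, so that $d\ge2$. For $m\ge3$, let $J$ be the largest even integer at most $m+1$, and put $a=\lceil J/d\rceil$. Then $a\le J/2$ and $(J/a-1)r^2\le q^2$. Part 3 of Proposition 1 gives
$$\limsup_{k\to\infty}-\frac1k\log H_k(m,q,r)\le I(J/a,t).$$
As $m\to\infty$ we have $J/a\to d$, so the right side tends to $I_\infty$. ∎
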